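\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\done}{\hfill$\square$\par\medskip}
\begin{document}

\title{A Short Proof of the Convergence Rates of Two Online Quantum State Reconstruction Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short proofs of the convergence rates that Cong and Qin stated for two online quantum state reconstruction algorithms, OPG-ADMM and KF-QSE. Their main theorem bounds two mean losses of OPG-ADMM by $O(1/\sqrt T)$. We show that one step of this algorithm is a proximal point step followed by an average, so both bounds follow from the proximal inequality and Jensen's inequality. The constraint loss improves to $O(1/T)$ for all data of bounded mean square. The objective loss is $O(1/\sqrt T)$ for every target of bounded path length, which includes the fixed target tacitly used in the original proof. The other three theorems are then proved under explicit hypotheses. Finally, single-qubit examples show that some hypothesis is unavoidable: with none, each of the stated rates except that of the constraint loss is false.
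\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{nline} quantum state reconstruction estimates the density matrix of an evolving system while the measurement record is still arriving, as feedback control requires. Silberfarb et al.\ showed in 2005 how to recover a state from a continuous weak measurement \cite{SJD}. Zhang, Cong and Li later applied the online alternating direction method of multipliers (ADMM) to time-varying states with measurement noise \cite{ZCL}.

The tools for analysing such algorithms come from online optimization. Zinkevich bounded the regret against a moving target by its path length \cite{Z}. Wang and Banerjee proved $O(\sqrt T)$ bounds for the regret and the constraint violation of online ADMM with a fixed constraint \cite{WB}, and Zhang et al.\ did the same for a semi-proximal version \cite{ZXWZ}. Dixit et al.\ bounded the dynamic regret of inexact proximal gradient descent for strongly convex losses \cite{DBTR}. In the static setting, Eckstein and Bertsekas identified ADMM with the proximal point method for an auxiliary monotone operator \cite{EB}. Nien and Fessler observed that the multiplier of linearized ADMM can be eliminated when one block is quadratic \cite[(31)--(32)]{NF}.

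In 2024, Cong and Qin compared the online proximal gradient ADMM (OPG-ADMM) with Kalman filtering-based quantum state estimation (KF-QSE) \cite{CQ}. Their main result, Theorem 1, bounds two losses of OPG-ADMM. Their Theorem 2 concerns its last iterate, and their Theorems 3 and 4 concern KF-QSE. The proof of Theorem 1 follows \cite{WB}, the simplest earlier argument known to us. It uses a subgradient inequality for each block, a four-point identity, a potential for the multiplier, the Fenchel--Young inequality and an assumed lower bound on the objective gap.

This paper proves Theorem 1 without those ingredients. After eliminating the multiplier as in \cite{NF}, we complete a square. The state update then becomes an exact proximal step on the loss itself, and one standard inequality bounds that loss. This step is the simplification, and it relies on the noise penalty being quadratic. We also prove Theorems 2--4, keeping the numbering of \cite{CQ}.

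One qualification is necessary. The theorems of \cite{CQ} are printed with no condition on the motion of the target, although their proofs use such conditions. We do not prove the unconditional statements, because they are false apart from the constraint bound (Section V). Our statements make the conditions explicit, and Section III compares them with what the original proofs use.

\section{Preparation work}
\subsection{Online quantum state reconstruction problem}
Let $\mathcal H$ be the real space of Hermitian $d\times d$ matrices, $d=2^n$, with the Frobenius norm. Write $\|x\|_Q^2=\langle x,Qx\rangle$ for $Q\succeq0$. The set $C=\{p\in\mathcal H:p\succeq0,\ \tr p=1\}$ of states has diameter $\sqrt2$, and $1/d\le\|p\|^2\le1$ on it.

The true state evolves under a quantum channel, and $b_k\in\mathbb R^l$ holds the last $l$ noisy measurement values at time $k$. The sampling map is $\A p=(\tr M_lp,\dots,\tr M_1p)$, where the $M_i$ are Hermitian and $M_1\neq0$. For $k\ge l$ put $\A_k=\A$. For $k<l$, the first $l-k$ entries of $\A_kp$ and of $b_k$ are set to zero. Thus $\A_k^\dagger\A_k$ is nondecreasing in $k$. The reconstruction problem at time $k$ is to minimize over $C$ the function
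\begin{equation}
h_k(p)=\frac1{2\gamma}\|b_k-\A_kp\|^2+\|p-p_{k-1}\|^2,
\end{equation}
where $\gamma>0$, $p_{k-1}$ is the previous estimate, and $p_0\in C$ is arbitrary. We call the window \emph{complete} if $\A$ is injective on traceless matrices.

In \cite{CQ}, $p_k^*$ denotes at different places a minimizer, any feasible point, or the true state. We therefore call any sequence $p_k^*\in C$ a \emph{target}, and put $e_k^*=b_k-\A_kp_k^*$. The normalized distance is
\[
D(p^*,p)=\|p-p^*\|^2/\|p^*\|^2\le d\,\|p-p^*\|^2.
\]
Constants, whether written $c$ or implied by $O(\cdot)$, do not depend on $k$ or on the horizon $T$.

\subsection{Online optimization algorithm OPG-ADMM}
Fix $\sigma\ge\|\A\|^2$ and put $\alpha=\sqrt T$ and $Q_k=\sigma I-\A_k^\dagger\A_k\succeq0$. For $\sigma=\|\A\|^2$, the operator $\alpha Q_k$ is the $P_k/\eta$ of \cite[(4)]{CQ}. Let $f:\mathcal H\to\mathbb R$ be convex. Starting from $e_0=\lambda_0=0$, the algorithm is
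\begin{subequations}
\begin{align}
p_k&=\arg\min_{p\in C}\ f(p)+\frac\alpha2\Big\|\A_kp+e_{k-1}-b_k-\frac{\lambda_{k-1}}\alpha\Big\|^2+\frac\alpha2\|p-p_{k-1}\|_{Q_k}^2,\label{pstep}\\
e_k&=\arg\min_e\ \frac1{2\gamma}\|e\|^2+\frac\alpha2\Big\|\A_kp_k+e-b_k-\frac{\lambda_{k-1}}\alpha\Big\|^2,\label{estep}\\
\lambda_k&=\lambda_{k-1}-\alpha(\A_kp_k+e_k-b_k).\label{lstep}
\end{align}
\end{subequations}
The update displayed in \cite[(3a)]{CQ} has $f=0$. The update analysed there has $f=\|\cdot\|$, as the optimality condition \cite[(20)]{CQ} shows. We treat both, and write
\[
\phi_k(p)=f(p)+\frac1{2\gamma}\|b_k-\A_kp\|^2.
\]

\subsection{Online optimization algorithm KF-QSE}
Let $\Pi_C$ be the Euclidean projection onto $C$. The algorithm and its projection error $E_k$ are given by
\begin{equation}
\hat p_k=p_{k-1}+\A_k^\dagger(I+\A_k\A_k^\dagger)^{-1}(b_k-\A_kp_{k-1}),\qquad
p_k=\Pi_C\,\hat p_k,\qquad E_k=p_k-\hat p_k.
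\end{equation}

\section{Main results}
\subsection{Convergence rate of OPG-ADMM algorithm}
The mean objective loss and the mean constraint loss are
\[
R_1^f(T)=\frac1T\sum_{k=1}^T\Big[f(p_k)-f(p_k^*)+\frac{\|e_k\|^2-\|e_k^*\|^2}{2\gamma}\Big],\qquad
R_2(T)=\frac1T\sum_{k=1}^T\|\A_kp_k+e_k-b_k\|^2.
\]
The loss $R_1(T)$ of \cite{CQ} is the first expression with $\|\cdot\|$ in place of $f$. With $(p_0^*,e_0^*)=(p_0,0)$, the step length and the path length of the target are
\[
v_k=\big(\sigma\|p_k^*-p_{k-1}^*\|^2+\|e_k^*-e_{k-1}^*\|^2\big)^{1/2},\qquad V_T=\sum_{k=1}^Tv_k.
\]

\noindent\textbf{Theorem 1:} For every convex $f$, all data, every target and every $T\ge\gamma^{-2}$,
\begin{equation}\label{main}
R_1^f(T)\le\frac{2V_T(V_T+\sqrt{2\sigma})}{\sqrt T},\qquad
R_2(T)\le\frac{4B_T}{\gamma^2T},\qquad\text{where } B_T=\frac1T\sum_{k=1}^T(\|b_k\|+\sqrt\sigma)^2.
\end{equation}
In particular, if $f=\|\cdot\|$ and $V_T=O(1)$, then $R_1(T)\le O(1/\sqrt T)$ and $R_2(T)=O(1/T)$.
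\medskip

The sums in \cite[(27), (30)]{CQ} are telescoped as though $(p_k^*,e_k^*)$ did not depend on $k$. This is the case $V_T=v_1$ of Theorem 1. Our bound on $R_2$ involves no target at all. Under i.i.d.\ Gaussian noise $B_T$ is bounded almost surely, by the law of large numbers, so $R_2(T)=O(1/T)$ however the state moves.

\medskip
\noindent\textbf{Theorem 2:} Suppose that $f=\|\cdot\|$, or that $f=0$ and the window is complete. Let $p_k^*$ minimize $\phi_k$ on $C$.
\begin{enumerate}
\item[(a)] If $v_k=O(k^{-3/4})$, then $D(p_T^*,p_T)=O(1/\sqrt T)$.
\item[(b)] If $V_T=O(1)$, then $\frac1T\sum_{k=1}^T\|p_k-p_k^*\|=O(1/\sqrt T)$, and $R_1(T)\le O(1/\sqrt T)$ for both choices of $f$.
\end{enumerate}
\medskip

A fixed target satisfies both conditions on its motion. Completeness is used tacitly in \cite[(37)--(38)]{CQ}, where $\A_k$ is cancelled. We need it only for $f=0$.

\subsection{Convergence rate of KF-QSE algorithm}
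With the normalization of \cite[(64)]{CQ}, put
\[
REG(T)=\frac1T\sum_{k=1}^T[h_k(p_k)-h_k(p_k^*)],\qquad \bar E_T=\frac1T\sum_{k=1}^T\|E_k\|.
\]
The term $Err_T$ of \cite{CQ} is a constant multiple of $\bar E_T$. Choose any least-squares solutions $\bar p_k\in\mathcal H$, so that $\A_k^\dagger\A_k\bar p_k=\A_k^\dagger b_k$. Put $w_k=\|\bar p_k-\bar p_{k-1}\|$ and $W=\sum_{k\ge2}w_k$.

\medskip
\noindent\textbf{Theorem 3:} If $W<\infty$, then $REG(T)\le O(1/T)+c\bar E_T$ for every target.

\medskip
\noindent\textbf{Theorem 4:} Suppose that $p_k^*$ minimizes $h_k$ on $C$, or that the window is complete and $p_k^*=\bar p_k\in C$. If $w_k=O(k^{-3/2})$, then
\[
D(p_T^*,p_T)\le O(1/T)+c\bar E_T.
\]
If only $W<\infty$ is assumed, the same bound holds for $\frac1T\sum_{k=1}^TD(p_k^*,p_k)$.
\medskip

The $\bar p_k$ are the fixed points used in \cite[(44)]{CQ}, and their path length is treated as a constant in \cite[(64)]{CQ}. Theorem 3 does not need the strong convexity assumed in \cite[(45)]{CQ}. To pass from the mean to the last iterate, \cite[(66)]{CQ} asserts that the error decreases. Granting this, the last sentence of Theorem 4 gives the bound claimed there. Our condition on $w_k$ makes the assertion unnecessary.

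\section{Proof of the theorems}
\subsection{Proof of Theorem 1}
Lemma 1 rewrites the algorithm as a proximal step and an average. We then apply one inequality to each and sum. Put $\eps=1/(\alpha\gamma)\le1$ and $u_k=b_k-\A_kp_k$.

\medskip
\noindent\textbf{Lemma 1:} The iterates of OPG-ADMM satisfy
\begin{align}
p_k&=\arg\min_{p\in C}\ \phi_k(p)+\frac\alpha2\Big(\|p-p_{k-1}\|_{Q_k}^2+(1-\eps)\|b_k-\A_kp-e_{k-1}\|^2\Big),\label{prox}\\
e_k&=\frac{u_k+\eps e_{k-1}}{1+\eps}.\label{avg}
\end{align}

\noindent\textbf{Proof:} Stationarity in \eqref{estep} reads $e_k/\gamma=\lambda_{k-1}-\alpha(e_k-u_k)=\lambda_k$. Hence $\lambda_k/\alpha=\eps e_k$ for all $k\ge0$, and \eqref{lstep} becomes \eqref{avg}. With $u=b_k-\A_kp$, the first square in \eqref{pstep} is
\[
\|u-(1-\eps)e_{k-1}\|^2=\eps\|u\|^2+(1-\eps)\|u-e_{k-1}\|^2-\eps(1-\eps)\|e_{k-1}\|^2.
\]
The last term does not depend on $p$, and $\alpha\eps=1/\gamma$. This gives \eqref{prox}.\done

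\noindent\textbf{Proof of Theorem 1:} Jensen's inequality applied to \eqref{avg} gives, for every $z\in\mathbb R^l$,
\begin{equation}\label{J}
(1+\eps)\|e_k-z\|^2\le\|u_k-z\|^2+\eps\|e_{k-1}-z\|^2.
\end{equation}
Summing over $1\le k\le T$ with $z=0$, we get
\begin{equation}\label{energy}
\sum\|e_k\|^2\le\sum\|u_k\|^2\le TB_T.
\end{equation}
By \eqref{avg}, the constraint residual is $e_k-u_k=\eps(e_{k-1}-e_k)$. So $R_2(T)\le4\eps^2B_T$, which is the second bound in \eqref{main}.

For the first bound we use the standard proximal inequality (cf.\ \cite{G}). Let $\phi$ be convex and $L$ affine, and let $p$ minimize $\phi+\frac\alpha2\|L(\cdot)\|^2$ on $C$. Comparing $p$ with $p+s(q-p)$ as $s\downarrow0$ gives, for $q\in C$,
\[
\phi(p)-\phi(q)\le\alpha\langle Lp,Lq-Lp\rangle\le\frac\alpha2\big(\|Lq\|^2-\|Lq-Lp\|^2\big).
\]
Let $y_k$ and $x_k$ be the distances of $(p_{k-1},e_{k-1})$ and $(p_k,e_k)$, respectively, from $(p_k^*,e_k^*)$ in the seminorm $(\|p\|_{Q_k}^2+(1-\eps^2)\|e\|^2)^{1/2}$, and let $x_0=0$. Apply the proximal inequality to \eqref{prox} with $q=p_k^*$, and then \eqref{J} with $z=e_k^*$:
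\begin{align}
\frac2\alpha[\phi_k(p_k)-\phi_k(p_k^*)]
&\le\|p_{k-1}-p_k^*\|_{Q_k}^2-\|p_k-p_k^*\|_{Q_k}^2+(1-\eps)\big(\|e_{k-1}-e_k^*\|^2-\|u_k-e_k^*\|^2\big)\label{P}\\
&\le y_k^2-x_k^2.\label{step}
\end{align}
Since $Q_k$ is nonincreasing, $y_k\le x_{k-1}+v_k$. Therefore \eqref{energy} and \eqref{step} give
\[
T\,R_1^f(T)\le\sum[\phi_k(p_k)-\phi_k(p_k^*)]\le\frac\alpha2\sum(y_k^2-x_{k-1}^2)\le\alpha\sum y_k(y_k-x_{k-1})\le\sqrt T\,V_T\max_{k\le T}y_k.
\]
Finally, $\|e_k^*\|\le V_T$, so $\|u_k\|\le V_T+\sqrt{2\sigma}$, and by \eqref{avg} the same bound holds for $\|e_k\|$. Hence $y_k\le\sqrt{2\sigma}+\|e_{k-1}\|+\|e_k^*\|\le2(V_T+\sqrt{2\sigma})$, which proves \eqref{main}. The last assertion follows because $\|b_k\|\le V_T+\sqrt\sigma$.\done

\subsection{Proof of Theorem 2}
We show that strong convexity turns \eqref{step} into a contraction.

\medskip
\noindent\textbf{Proof:} There is $\mu>0$ such that $\phi_k$ is $\mu$-strongly convex on $C$ for all $k\ge l$. For $f=0$ this is completeness. For $f=\|\cdot\|$, the second derivative of $f$ at $p\in C$ along a traceless unit vector $z$ is $(\|p\|^2-\langle p,z\rangle^2)/\|p\|^3$. This is at least $1/d$, because $\langle p,z\rangle^2\le\|p-I/d\|^2=\|p\|^2-1/d$.

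Take $T$ so large that $\eps\le1/2$ and $T\ge2l$. Put $\delta_k=\|p_k-p_k^*\|$ and $m=\alpha\sigma/\mu$. The definition of $Q_k$ gives $\sigma\delta_k^2=\|p_k-p_k^*\|_{Q_k}^2+\|u_k-e_k^*\|^2$. Hence
\[
\sigma\delta_k^2\le2y_k^2,\qquad x_k^2\le\sigma\delta_k^2+\tfrac12y_k^2,\qquad\text{and, for }k\ge l,\quad\sigma\delta_k^2\le m(y_k^2-x_k^2).
\]
The first inequality holds because the left side of \eqref{P} is nonnegative. The second follows from \eqref{J} multiplied by $1-\eps$. The third follows from \eqref{step} and $\phi_k(p_k)-\phi_k(p_k^*)\ge\frac\mu2\delta_k^2$.

The last two inequalities give $(m+1)x_k^2\le(m+\frac12)y_k^2$. So $x_k\le\kappa y_k$ for $k\ge l$, where $\kappa=1-1/(4m+4)$. For $k<l$ we still have $x_k\le y_k$ by \eqref{step}. Thus $y_k\le V_l$ for $k\le l$, and
\begin{equation}\label{unroll}
y_k\le\kappa^{k-l}V_l+\sum_{j=l+1}^k\kappa^{k-j}v_j\quad(k\ge l),\qquad\frac1{1-\kappa}=O(\sqrt T).
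\end{equation}

(a) Take $k=T$. The first term and the terms with $j\le T/2$ total $O(Te^{-c\sqrt T})$. The others total $O(T^{-3/4}\sqrt T)$. So $\delta_T^2=O(y_T^2)=O(1/\sqrt T)$.

(b) Summing \eqref{unroll} gives $\sum\delta_k=O(\sqrt T\,V_T)$. For $f=0$ we have $R_1\le R_1^f+\frac1T\sum\delta_k$, and for $f=\|\cdot\|$ we have $R_1=R_1^f$. Theorem 1 finishes both cases.\done

For $f=0$ and under the same hypotheses, the conclusions also hold with the minimizer $q_k$ of $h_k$ on $C$ as the comparison point. Indeed, $\phi_k(q_k)\ge\phi_k(p_k^*)$ and $h_k(q_k)\le h_k(p_k^*)$ force $\|q_k-p_{k-1}\|\le\|p_k^*-p_{k-1}\|$. Hence $\|p_k-q_k\|\le\delta_k+2\delta_{k-1}+2v_k/\sqrt\sigma$, and \eqref{unroll} applies as before.

\subsection{Proof of Theorem 3}
As in \cite{DBTR,CQ}, we sum a perturbed contraction. We measure the error in a seminorm that ignores unobserved directions, so that strong convexity of the data term is not needed. Let $G=(I+\A^\dagger\A)^{-1}\A^\dagger\A$, so that $0\preceq G\preceq I$. Let $1-\beta$ be its least positive eigenvalue, and put $a_k=\|\bar p_k-p_{k-1}\|_G$.

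\medskip
\noindent\textbf{Lemma 2:} For $k\ge l$, the iterates of KF-QSE satisfy
\[
\|E_k\|\le a_k,\qquad\|\bar p_k-p_k\|_G\le\min\{a_k,\ \beta a_k+\|E_k\|\},\qquad h_k(p_k)-\min_{\mathcal H}h_k\le ca_k^2.
\]

\noindent\textbf{Proof:} Put $r=\bar p_k-p_{k-1}$ and $s=p_k-p_{k-1}$. Then $\hat p_k-p_{k-1}=Gr$ and $s=Gr+E_k$. Since $p_k=\Pi_C\hat p_k$ and $p_{k-1}\in C$, we have $\|E_k\|\le\|Gr\|\le a_k$ and $\|s\|^2\le\langle Gr,s\rangle$. The second claim now follows from
\[
\|r-s\|_G^2=a_k^2-2\langle Gr,s\rangle+\|s\|_G^2\le a_k^2\qquad\text{and}\qquad r-s=(I-G)r-E_k.
\]
For the third, the identity $\A^\dagger\A(I-G)=G$ gives
\[
\nabla h_k(p_k)=\gamma^{-1}\A^\dagger\A(s-r)+2s=(2-\gamma^{-1})Gr+(2I+\gamma^{-1}\A^\dagger\A)E_k,
\]
which has norm $O(a_k)$. As $h_k$ is $2$-strongly convex, $h_k(p_k)-\min_{\mathcal H}h_k\le\frac14\|\nabla h_k(p_k)\|^2$.\done

\noindent\textbf{Proof of Theorem 3:} By Lemma 2 and the triangle inequality, for $k\ge l$,
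\begin{equation}\label{rec}
a_{k+1}\le a_k+w_{k+1},\qquad a_{k+1}\le\beta a_k+\|E_k\|+w_{k+1}.
\end{equation}
Iterating the first inequality and summing the second, we obtain
\begin{equation}\label{suma}
a_k\le a_l+W,\qquad(1-\beta)\sum_{k=l}^Ta_k\le a_l+W+T\bar E_T.
\end{equation}
So $\sum_{k=l}^Ta_k^2\le c(1+T\bar E_T)$. By Lemma 2, this bounds the terms of $T\cdot REG(T)$ with $k\ge l$, up to a constant factor. The earlier terms total $O(1)$.\done

\subsection{Proof of Theorem 4}
The first inequality in \eqref{rec} lets us pass from the mean to the last iterate.

\medskip
\noindent\textbf{Proof:} In both cases Lemma 2 gives $\|p_k-p_k^*\|^2\le ca_k^2$ for $k\ge l$. In the first case this is because $\|p_k-p_k^*\|^2\le h_k(p_k)-h_k(p_k^*)$. In the second it is because $\|\cdot\|_G$ is a norm on traceless matrices. The claim about the mean now follows from \eqref{suma}.

Let $w_k=O(k^{-3/2})$ and $T\ge2l$. Then \eqref{rec} gives $a_T\le a_k+O(T^{-1/2})$ for $T/2\le k\le T$. Averaging over these $k$ and using \eqref{suma}, we get $a_T\le O(T^{-1/2})+c\bar E_T$. Squaring proves the claim, since $\bar E_T$ is bounded by Lemma 2 and \eqref{suma}.\done

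\section{Single-qubit examples}
In place of a simulation, we analyse three examples which show that the hypotheses cannot simply be dropped. All have $d=2$ and $l=1$, and the data are noiseless unless stated otherwise. Write $\rho(t)=\diag(\frac12+t,\frac12-t)$ and $\theta_k=(-1)^k/4$. The trajectory $\rho(\theta_k)$ is generated by conjugation with the Pauli matrix $X$.

\medskip
\noindent\textbf{Example 1 (OPG-ADMM, moving state):} Take the true state $\rho(\theta_k)$, $M_1=\diag(1,0)$, $\sigma=1$, $\gamma=10^{-3}$ and $p_0=\rho(0)$. Let $f$ be $0$ or $\|\cdot\|$. The target may be the true state or a minimizer on $C$ of $\phi_k$ or $h_k$. In each case, comparison with the true state gives $|e_k^*|^2/(2\gamma)\le2$. So $|e_k^*|<0.064$, and $\|p_k^*\|+|e_k^*|^2/(2\gamma)\le3$.

The iterates are diagonal, $p_k=\rho(t_k)$, because \eqref{pstep} has a unique solution and is invariant under conjugation by $\diag(1,-1)$. The function $F(t)=f(\rho(t))$ is smooth, even and convex. Put $\xi_k=t_k-(1-\eps)e_k$. Then \eqref{pstep} and \eqref{avg} give
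\begin{equation}\label{ex}
2t_k=\theta_k+\xi_{k-1}-\gamma\eps F'(t_k),\qquad\xi_k=2t_k-\theta_k+\eps(2e_k-e_{k-1}).
\end{equation}
The first equation requires the constraint $|t_k|\le\frac12$ to be inactive, which holds for small $\eps$ when $|\xi_{k-1}|\le\frac12$. Also $|e_k|\le1$ always. So, as long as $|\xi|\le\frac12$, it changes by $O(\eps)$ per step, and for $k\ge1$
\[
t_k=\tfrac12(\theta_k+\xi_k)+O(\eps),\qquad e_k=\tfrac12(\theta_k-\xi_k)+O(\eps).
\]
Two steps of \eqref{ex} then give
\[
\xi_{k+2}=(1-\eps)\xi_k-\gamma\eps\big[F'(\tfrac18+\tfrac12\xi_k)-F'(\tfrac18-\tfrac12\xi_k)\big]+O(\eps^2).
\]
The bracket is a bounded nonnegative multiple of $\xi_k$, so $|\xi_{k+2}|\le(1-\eps)|\xi_k|+O(\eps^2)$. Since $\xi_1,\xi_2=O(\eps)$, induction gives $\xi_k=O(\eps)$ for all $k$. Thus $e_k$ and $u_k$ both equal $(-1)^k/8+O(\eps)$, and
\[
\liminf_{T\to\infty}R_1(T)\ge\frac1{128\gamma}-3>4,\qquad
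\liminf_{T\to\infty}D(p_T^*,p_T)\ge\liminf_{T\to\infty}|u_T-e_T^*|^2>0.003.
\]

The failure for $R_1$ persists under i.i.d.\ centred Gaussian noise of variance at most $\gamma$. In \eqref{ex}, $\theta_k$ is then replaced by $b_k-\frac12$, and $t_k$ is projected onto $[-\frac12,\frac12]$. Hence
\[
|t_k-t_{k-1}|\le\tfrac12|b_k-b_{k-1}|+O(\eps)(1+|e_{k-1}|+|e_{k-2}|),
\]
so $|u_k|+|u_{k-1}|\ge\frac12|b_k-b_{k-1}|$ up to the same error. Almost surely, the root mean square of that error tends to $0$ by \eqref{energy}, and that of $b_k-b_{k-1}$ has a limit of at least $\frac12$. So $u_k$ has root mean square at least $\frac18-o(1)$, and so does $e_k$, because $R_2\to0$. The noise raises the bound $3$ for the target by at most $\frac12+o(1)$ on average. Again $\liminf R_1(T)>4$.

\medskip
\noindent\textbf{Example 2 (OPG-ADMM, incomplete window):} Keep $M_1$ and $\sigma$, and take $f=0$ and $p_0=I/2+X/4$. Let the true state and the target be constantly $I/2$, which minimizes $\phi_k$. Since $p_0$ fits the data exactly, the iterates never move. For every $T$ we have $R_1(T)=\sqrt{5/8}-\sqrt{1/2}$ and $D(p_T^*,p_T)=1/4$.

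\medskip
\noindent\textbf{Example 3 (KF-QSE, moving state):} Take the true state $\rho(\theta_k)$, $M_1=\diag(1,-1)/\sqrt2$, $\gamma=1/4$ and $p_0=\rho(0)$. Then $\hat p_k=\rho(t_k)$ with $t_k=(t_{k-1}+\theta_k)/2$, so $E_k=0$ and $(-1)^kt_k\to1/12$. The minimizer of $h_k$ is $\rho(t_k^*)$ with $t_k^*=(2\theta_k+t_{k-1})/3$, so $(-1)^kt_k^*\to5/36$. For this target, $REG(T)\to1/54$ and $\|p_T-p_T^*\|^2\to1/162$, although $Err_T=0$.

\section{Conclusion}
Because its noise penalty is quadratic, OPG-ADMM is a proximal point step followed by an average. The average alone gives an $O(1/T)$ constraint loss. Adding the proximal inequality gives an $O(1/\sqrt T)$ objective loss for targets of bounded path length, and strong convexity then gives the rate of the last iterate. The rates of KF-QSE follow from a single lemma. For a state that keeps moving, the examples show that the constraint bound is the only one of these rates that holds in general.

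\begin{thebibliography}{10}
\bibitem{SJD} A. Silberfarb, P. S. Jessen, and I. H. Deutsch, ``Quantum state reconstruction via continuous measurement,'' \emph{Phys. Rev. Lett.}, vol. 95, 030402, 2005.
\bibitem{ZCL} K. Zhang, S. Cong, and K. Li, ``An efficient online estimation algorithm with measurement noise for time-varying quantum states,'' \emph{Signal Processing}, 2021.
\bibitem{Z} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{WB} H. Wang and A. Banerjee, ``Online alternating direction method,'' in \emph{Proc. ICML}, 2012; longer version, arXiv:1306.3721.
\bibitem{ZXWZ} Y. Zhang, Z. Xiao, J. Wu, and L. Zhang, ``Online alternating direction method of multipliers for online composite optimization,'' arXiv:1904.02862.
\bibitem{DBTR} R. Dixit, A. S. Bedi, R. Tripathi, and K. Rajawat, ``Online learning with inexact proximal online gradient descent algorithms,'' arXiv:1806.00202.
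\bibitem{EB} J. Eckstein and D. P. Bertsekas, ``On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators,'' \emph{Math. Program.}, vol. 55, pp. 293--318, 1992.
\bibitem{NF} H. Nien and J. A. Fessler, ``Fast X-ray CT image reconstruction using the linearized augmented Lagrangian method with ordered subsets,'' arXiv:1402.4381.
\bibitem{CQ} S. Cong and W. Qin, ``A comparative study on the convergence rate of two online quantum state reconstruction algorithms,'' arXiv:2410.09056.
\bibitem{G} O. G\"uler, ``On the convergence of the proximal point algorithm for convex minimization,'' \emph{SIAM J. Control Optim.}, vol. 29, pp. 403--419, 1991.
\end{thebibliography}

\end{document}
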